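# Optimal Rates for Personalized Plans with Multiple Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Siriwardhana, Zhao, Datta and Kulasekera compare $K$ treatments through the probability that each gives the largest response among patients sharing a score built from single index models. They prove that a kernel estimator of these probabilities is consistent. We determine how fast the probabilities can be estimated. For monotone links of Hölder smoothness $\alpha>1$ and a covariate density of smoothness $\gamma>0$, the minimax error with $N$ patients is $N^{-\mu+o(1)}$, where

$$\mu=\min\left\{\frac{\alpha}{2\alpha+1},\ \frac{\gamma}{2\gamma+1},\ \frac{4(\alpha-1)}{4\alpha+1},\ \frac{\alpha\gamma}{2\alpha+1},\ \frac{2\alpha(\alpha-1)}{2\alpha+1}\right\}.$$

The indices, links, covariate law and error law are all unknown. The exponent depends neither on $K$ nor on the number of covariates. The upper and lower bounds agree up to logarithms in all cases, and up to constants in a range that includes $\alpha\ge 6/5$, $\gamma\ge1$.

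**Key Words:** Generated covariates; Minimax rates; Personalized treatments; Single index models

## 1. Introduction

A personalized plan uses a patient's covariates to choose among treatments. Cai et al. (2011) compare two treatments by smoothing responses over patients with similar scores. Siriwardhana, Zhao, Datta and Kulasekera (henceforth SZDK) treat $K\ge2$ arms. They build a score from one single index model per arm, and they measure each treatment by the conditional probability that its response exceeds independent responses from all the other arms. Their estimator is a conditional $U$-statistic in the sense of Stute (1991), computed from estimated scores. Their Theorem 1 states that its error at a new patient is $o_p(1)$, provided the fitted models converge uniformly at the rate $N^{-2/5}\log N$. Siriwardhana et al. (2022) carry the use of such scores over to censored multivariate outcomes. Parnas et al. (2026) study a related two-arm probability given the full covariate, and prove consistency of a nearest neighbor estimator. We know of no optimal rate for the probabilities of SZDK.

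The closest general theory concerns regression on an estimated covariate. Mammen et al. (2012) give a stochastic expansion of the plug-in local linear estimator, and Wu et al. (2026) give upper bounds for bias-corrected estimators. Both assume that the regression on the true score is twice differentiable, and both use conditions on conditional means given a perturbed score. Wu et al. leave minimax lower bounds open. A second line of work concerns integrals over level sets. Qiao (2021) estimates surface integrals at the one-dimensional nonparametric rate when the smoothness is at least the dimension plus one. Chen and Gao (2026) prove lower bounds at that rate for integrals with a known weight over hypersurfaces and upper contour sets, and give conditions under which it is attained.

We find the minimax exponent for the target of SZDK at every $\alpha>1$ and $\gamma>0$. No first-stage rate is assumed, and no smoothness is assumed for conditional laws given the true or estimated score. Two of the five terms in $\mu$ are ordinary one-dimensional exponents. The other three arise because the score is a difference of unknown functions: fine oscillations of one link can line up with those of another link, or with those of the covariate density. Our estimator keeps the weighted comparison of responses used by SZDK, but changes the weights.

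Several tools are borrowed. The index estimator is a discretized form of that of Cavanagh and Sherman (1998). The exponent $4(\alpha-1)/(4\alpha+1)$ and the use of random signs to prove it go back to the work of Bickel and Ritov (1988) on integrated squared density derivatives. Priors with matching moments come from Lepski et al. (1999) and Cai and Low (2011).

Section 2 gives the estimator and the results, and Section 3 discusses their scope. All proofs are in the Appendix.

## 2. Treatment Selection

For $k=1,\dots,K$ and $j=1,\dots,n_k$ we observe

$$Y_{kj}=g_k(\beta_k^\top X_{kj})+\epsilon_{kj},\tag{1}$$

together with $X_{kj}\in\mathbb R^r$, where $r\ge K\ge2$. The covariates are iid with density $f$. The errors are iid with distribution function $F_\epsilon$ and are independent of the covariates. Put $N=\sum_k n_k$. As in SZDK, let

$$S_k(x)=g_k(\beta_k^\top x)-\max_{l\ne k}g_l(\beta_l^\top x),\qquad U(x)=\Big(\max_kS_k(x),\ \arg\max_kS_k(x)\Big).$$

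For independent pairs $(X_k,Y_k)$, one from each arm, let

$$p_i(u)=P\Big[Y_i>\max_{k\ne i}Y_k\ \Big|\ U(X_k)=u,\ k=1,\dots,K\Big].$$

The target is $p(u_0)=(p_1(u_0),\dots,p_K(u_0))$, where $u_0=U(x_0)=(s,d)$ is the unknown score of a new patient. We center the covariates so that $x_0=0$. If $F_k$ is the distribution function of $Y_k$ given $U(X_k)=u_0$, then

$$p_i(u_0)=\int\prod_{k\ne i}F_k\,dF_i.\tag{2}$$

Let $B$ be the matrix with rows $\beta_k^\top$, let $\varphi$ be the density of $BX$, and let $f_k$ be its $k$th marginal. The links will be increasing, and we write $a_k=g_k^{-1}$. For fixed $k$ and $y\in(-\infty,\infty]$, and for $l\ne d$, define

$$\Phi_l(t)=\int F_\epsilon\big(y-g_k(z_k)\big)\,\varphi(z)\prod_{j\ne d,l}I[g_j(z_j)<t]\,dz_j,\qquad z_d=a_d(t+s),\quad z_l=a_l(t).$$

There is no integration when $K=2$. Lemma 1 below shows that

$$F_k(y)=\frac{G_k(y)}{G_k(\infty)},\qquad G_k(y)=\sum_{l\ne d}\int\Phi_l(t)\,a_d'(t+s)\,a_l'(t)\,dt.\tag{3}$$

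We estimate $\Phi_l$ and the two slopes in (3) with separate bandwidths.

Write $\|v\|_{C^\lambda}$ for the Hölder norm. It bounds the derivatives of $v$ up to order $\lceil\lambda\rceil-1$, and the Hölder constant, with exponent $\lambda-\lceil\lambda\rceil+1$, of those of highest order. Fix $\alpha>1$, $\gamma>0$ and $L\ge1$, and let

$$\mathcal G=\{g:\mathbb R\to\mathbb R:\ |g(0)|\le L,\ g'\ge1/L,\ \|g'\|_{C^{\alpha-1}}\le L\}.$$

Define

$$H=N^{-\frac1{2\alpha+1}},\quad \Delta=H^\alpha,\quad\bar\Delta=\Delta\log^2N,\quad h=\max\{N^{-\frac2{4\alpha+1}},\bar\Delta\},\quad b=\max\{N^{-\frac1{2\gamma+1}},\Delta\}.$$

Let $w$ be a smooth symmetric probability density supported in $[-1,1]$. Let $\Lambda$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Write $w_\tau=\tau^{-1}w(\cdot/\tau)$, and similarly $\Lambda_b$.

Split each arm into four parts of nearly equal size. Minimizers over function classes are taken to within $1/N$ from a countable dense subset, and a least squares fit that is not unique is set to zero.

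*Step 1 (indices).* Using part 1 of arm $k$, let $\hat\beta_k$ maximize

$$\sum_{j<j'}(Y_{kj}-Y_{kj'})\operatorname{sign}\{\vartheta^\top(X_{kj}-X_{kj'})\}$$

over $\vartheta$ in a $1/N$-net of the unit sphere with $O(N^r)$ points. Let $\hat B$ have rows $\hat\beta_k^\top$.

*Step 2 (links).* Fix a constant $\omega\in(0,1)$ so small that every $f_k$ allowed by Assumptions 1–2 below varies by at most $1/(8L)$ on intervals of length $10\omega$. Retain an integer $m$ if a fraction at least $\omega/L$ of the values $\hat\beta_k^\top X_{kj}$ in part 2 lie within $\omega$ of $m\omega$. Take a smooth $\chi_0\ge0$ supported in $[-1,1]$ with $\sum_m\chi_0(\cdot-m)=1$, and put

$$\chi_k(z)=\sum_{m\text{ retained}}\chi_0(z/\omega-m),\qquad O_k=\bigcup_{m\text{ retained}}[(m-3)\omega,(m+3)\omega].$$

Using part 2, regress $Y_{kj}$ on a polynomial of degree $\lceil\alpha\rceil-1$ in $\hat\beta_k^\top X_{kj}$, separately on each cell $[mH,(m+1)H)$. Call the fit $\bar g_k$. Let $\hat g_k$ minimize $\|g-\bar g_k\|_*$ over $g\in\mathcal G$, where

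$$\|v\|_*=|v(0)|+\int_{O_k}|v|+\frac1{\log N}\sup_{O_k}|v|.$$

Put $\hat a_k=\hat g_k^{-1}$, and compute the score $(\hat s,\hat d)$ from $\hat g_1(0),\dots,\hat g_K(0)$.

*Step 3 (inverse slopes).* If $\alpha\ge2$, put $q_k=\hat a_k'$. If $\alpha<2$, let $\tilde g_k$ be the piecewise linear least squares fit from part 3 on the finer cells $[mh,(m+1)h)$. Take one Newton step toward its inverse, then smooth and differentiate:

$$A_k(t)=\hat a_k(t)+\hat a_k'(t)\{t-\tilde g_k(\hat a_k(t))\},\qquad q_k=(w_h*A_k)'.$$

*Step 4 (weights).* For a covariate $x$, let $v=\hat Bx$ and $\chi(v)=\prod_k\chi_k(v_k)$. Let $l$ attain $M=\max_{j\ne\hat d}\hat g_j(v_j)$. Define

$$W(x)=\chi(v)\,\Lambda_b\big(v_{\hat d}-\hat a_{\hat d}(M+\hat s)\big)\,q_{\hat d}(M+\hat s)\,q_l(M)\,\hat g_l'(v_l).$$

In arm $\hat d$, replace a response $Y$ by $\tilde Y=Y-\hat g_{\hat d}(v_{\hat d})+M+\hat s$. In the other arms put $\tilde Y=Y$. Let $\hat G_k(y)$ be the average of $W(X_{kj})I[\tilde Y_{kj}\le y]$ over part 4 of arm $k$.

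*Step 5 (probabilities).* Let $\mathcal F$ be the set of distribution functions with density at most $L\exp(1+L-|y|/L)$. Let $\hat F_k\in\mathcal F$ be closest to $\hat G_k/\max\{\hat G_k(\infty),1/L\}$ in the norm $\|F\|_\circ=\int|F(y)|\exp(-|y|/L)\,dy$. Our estimator is

$$\hat p_i=\int\prod_{k\ne i}\hat F_k\,d\hat F_i,\qquad i=1,\dots,K.\tag{4}$$

The selected treatment is one with the largest $\hat p_i$.

### 2.1 Theoretical Properties

We suppose that $n_k\ge N/L$ for every $k$. Let $\mathcal P$ be the class of models (1) that satisfy the following conditions.

**Assumption 1.** The density $f$ is supported in $\{|x|\le L\}$, and $\|f\|_{C^\gamma}\le L$.

**Assumption 2.** Each $g_k\in\mathcal G$, each $|\beta_k|=1$, and the smallest singular value of $B$ is at least $1/L$.

**Assumption 3.** The errors have mean zero and a density bounded by $L\exp(-|y|/L)$.

**Assumption 4.** We have $s\ge1/L$, and the density of $U(X)$ at $u_0$ is at least $1/L$. Moreover, $f_k(\beta_k^\top x)\ge1/L$ for all $k$, both at $x=x_0$ and at every $x$ with $f(x)>0$ and $U(x)=u_0$.

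**Remark 1.** SZDK assume that $(g_k(\beta_k^\top X))_{k\le K}$ has a continuous density. That already forces the indices to be linearly independent. For $C^1$ links and continuous $\varphi$, it also excludes $g_k'(z_k)=0$ at any $z$ with $\varphi(z)>0$. Indeed, a cube of side $\tau$ around such a point has probability of order $\tau^K$ and an image of volume $o(\tau^K)$. Assumption 2 is a global, quantitative form of these two restrictions. A decreasing link becomes increasing when $\beta_k$ changes sign. Assumption 4 says that the new patient has one best mean response, and that the relevant score and index values are represented in the trial.

Throughout, $C$ and $c$ denote positive constants that depend only on $K,r,\alpha,\gamma,L$ and the fixed kernels.

**Lemma 1.** Under Assumptions 1–4, $G_k(\infty)$ is the density of $U(X)$ at $u_0$, and (3) gives the version of the conditional law that is continuous in $s$. Each $\Phi_l$ is supported in $[-C,C]$ and satisfies $\|\Phi_l\|_{C^{\min(\gamma,1)}}\le C$, uniformly in $k$ and $y$.

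To state the main results, put

$$\rho_N=N^{-\frac\alpha{2\alpha+1}}+N^{-\frac\gamma{2\gamma+1}}+N^{-\frac{4(\alpha-1)}{4\alpha+1}},\qquad\kappa=\min\{\gamma,\,2\alpha-2\}.$$

**Theorem 1.** For all $\alpha>1$ and $\gamma>0$, and all large $N$, the estimator (4) satisfies

$$\sup_{\mathcal P}E\max_i|\hat p_i-p_i(u_0)|\le C\Big\{\rho_N+\big(N^{-\frac\alpha{2\alpha+1}}\log^2N\big)^\kappa\Big\}.$$

**Theorem 2.** There is an $L_0=L_0(K,r,\alpha,\gamma)$ such that, for $L\ge L_0$ and all large $N$,

$$\inf_{\tilde p}\sup_{\mathcal P}E\max_i|\tilde p_i-p_i(u_0)|\ge c\Big\{\rho_N+\big(N^{-\frac\alpha{2\alpha+1}}/\log N\big)^\kappa\Big\},$$

where the infimum is over all estimators. The bound holds even if the indices are known and the errors are known to be standard normal.

Comparing exponents gives the following.

**Corollary 1.** For $L\ge L_0$ the minimax risk is $N^{-\mu+o(1)}$, with $\mu$ as in the abstract. It is of exact order $\rho_N$ whenever $\alpha>(3+\sqrt{41})/8$ and $\gamma>(\alpha+1)/(2\alpha)$.

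Table 1 shows that each of the five terms of $\mu$ is needed. The case $\alpha=2$ corresponds to the first-stage rate assumed by SZDK.

| Setting | Range | Minimax rate |
|---|---|---|
| $\alpha=2$ | $\gamma\ge2$ | $N^{-2/5}$ |
| $\alpha=2$ | $3/4<\gamma\le2$ | $N^{-\gamma/(2\gamma+1)}$ |
| $\alpha=2$ | $\gamma\le3/4$ | $N^{-2\gamma/5}$, up to logarithms |
| $\gamma\ge\alpha$ | $\alpha\ge\alpha_2$ | $N^{-\alpha/(2\alpha+1)}$ |
| $\gamma\ge\alpha$ | $\alpha_1<\alpha\le\alpha_2$ | $N^{-4(\alpha-1)/(4\alpha+1)}$ |
| $\gamma\ge\alpha$ | $1<\alpha\le\alpha_1$ | $N^{-2\alpha(\alpha-1)/(2\alpha+1)}$, up to logarithms |

Table 1: Special cases, with $\alpha_1=(3+\sqrt{41})/8\approx1.175$ and $\alpha_2=(5+\sqrt{89})/8\approx1.804$.

## 3. Discussion

Theorems 1 and 2 replace a consistency statement by the minimax exponent for the same target. The first term of $\mu$ is the cost of learning the new patient's score. The second is the cost of learning the covariate density on the level set of that score. The third comes from the product of slopes in (3). The last two come from small shifts of a link, which change the phase between that link and an oscillating density or a second oscillating link. In particular, when $\alpha<\alpha_2$ the dominance probabilities are strictly harder to estimate than the patient's $K$ mean responses, however smooth the covariate density is.

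The results have limits. When one of the last two terms attains the minimum, the bounds may differ by a factor of up to $(\log N)^{3\kappa}$. Our assumptions and those of SZDK are not nested: we drop their first-stage rate and allow links too rough to attain it, but we add Hölder, tail and overlap conditions. The estimator uses $\alpha$, $\gamma$ and $L$, and we have not studied its computation or its finite sample behavior. Adaptation and the exact logarithmic factors remain open.

## Bibliography

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Cai, T., Tian, L., Wong, P. H. and Wei, L. J. (2011). Analysis of randomized comparative clinical trial data for personalized treatment selections. *Biostatistics* 12, 270–282.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

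Cavanagh, C. and Sherman, R. P. (1998). Rank estimators for monotonic index models. *J. Econometrics* 84, 351–381.

Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40, 1132–1170.

Parnas, D., Even, M., Josse, J. and Shalit, U. (2026). Preference-based conditional treatment effects and policy learning. arXiv:2602.03823.

Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. arXiv:1804.03601.

Siriwardhana, C., Kulasekera, K. B. and Datta, S. (2022). Selection of the optimal personalized treatment from multiple treatments with right-censored multivariate outcome measures. arXiv:2209.15068.

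Siriwardhana, C., Zhao, M., Datta, S. and Kulasekera, K. B. Personalized plans with multiple treatments. Manuscript, University of Louisville.

Stute, W. (1991). Conditional $U$-statistics. *Ann. Probab.* 19, 812–825.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E. and Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.

## Appendix

We take $N$ large, uniformly over $\mathcal P$, and write

$$\gamma_1=\min(\gamma,1),\quad\eta=\min(\alpha-1,1),\quad\lambda=\min(\gamma,\eta),\quad\iota=N^{-\frac{2\alpha}{4\alpha+1}},\quad\rho^+=\rho_N+\bar\Delta^\kappa .$$

The definitions give

$$N^{-1/2}\le\iota\le h^\alpha\le\Delta\le\bar\Delta\le h\le H,\qquad Nbh\ge1,\tag{5}$$

$$\Delta^{\gamma_1}+b^\gamma+(Nb)^{-1/2}+N^{-1}h^{-5/2}\le C\rho^+,\qquad h^{\lambda+\eta}\le C\rho^+\ \text{ if }\alpha<2.\tag{6}$$

For the last bound, if $\lambda=\eta$ then $h^{2\eta}\le N^{-4\eta/(4\alpha+1)}+\bar\Delta^{2\eta}$. If $\lambda=\gamma<1$ then $h^{\gamma+\eta}=h^\alpha h^{\gamma-1}\le\Delta^\gamma$.

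We also use repeatedly that the inverse $a$ of any $g\in\mathcal G$ satisfies $1/L\le a'\le L$ and $\|a'\|_{C^\eta}\le C$.

**Proof of Lemma 1.** Append to $B$ an orthonormal basis of its null space, giving an invertible matrix $\bar B$. Then

$$\varphi(z)=|\det\bar B|^{-1}\int f\big(\bar B^{-1}(z,z')\big)\,dz'.\tag{7}$$

Hence $\varphi$ and the $f_k$ have bounded supports and $C^\gamma$ norms at most $C$. In particular, the constant $\omega$ of Step 2 exists.

For $s>0$, we have $U(x)=(s,d)$ if and only if $S_d(x)=s$. Split the index space according to the arm $l\ne d$ with the largest mean; ties have probability zero. On the $l$th piece substitute $z_d=a_d(t+s)$ and $z_l=a_l(t)$, with Jacobian $a_d'(t+s)a_l'(t)$. This shows that $G_k(y)$ is the density at $s$ of the measure $P(Y_k\le y,\,S_d(X_k)\in\cdot)$. It is continuous in $s$, and (3) follows.

Finally, $F_\epsilon(y-g_k(z_k))\varphi(z)$ has bounded support and bounded $C^{\gamma_1}$ norm. The points $z_d,z_l$ and the limits of integration $a_j(t)$ are Lipschitz in $t$. This gives the claims about $\Phi_l$. $\square$

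The next four lemmas prepare the proof of Theorem 1. Let $\mathcal A$ be the $\sigma$-field generated by parts 1 and 2 and the covariates of part 3, and write $E_{\mathcal A}$ for conditional expectation. Put

$$e_N=\iota+\sum_k\|\hat g_k-g_k\|_*.$$

**Lemma 2.** There is an event $\mathcal E\in\mathcal A$, with $P(\mathcal E^c)\le C/N$ and $E(e_NI_{\mathcal E})\le C\Delta$, on which the following hold for each $k$.

(a) $|\hat\beta_k-\beta_k|\le\iota$. The density $\tilde\varphi$ of $\hat BX$, for an independent covariate $X$, satisfies $\|\tilde\varphi-\varphi\|_\infty\le C\iota^{\gamma_1}$.

(b) $\chi_k=1$ on $\{f_k\ge1/L\}$.

(c) If $\alpha<2$, each cell of length $h$ that meets $O_k$ contains at most $CNh$ observations of part 3. On such a cell,
$$\tilde g_k(z)=g_k(z)+O(h^\alpha)+\sum_jc_j(z)\epsilon_{kj},\qquad|c_j(z)|\le C/(Nh).$$
The sum is over the observations in the cell. The weights and the $O$ term are $\mathcal A$-measurable.

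(d) $\hat d=d$, $|\hat s-s|\le e_N\le C\Delta\log N$, and $\sup_{O_k}|\hat g_k-g_k|\le C\bar\Delta$.

*Proof.* (a) Drop the subscript $k$. Let $D(\vartheta)$ be the criterion at $\beta$ minus the criterion at $\vartheta$, divided by the number of pairs. It is a $U$-statistic with kernel

$$2(Y_1-Y_2)\operatorname{sign}\{\beta^\top(X_1-X_2)\}\,I\big[\beta^\top(X_1-X_2)\text{ and }\vartheta^\top(X_1-X_2)\text{ differ in sign}\big].$$

By Assumption 1, $f\ge c$ on some ball of radius $c$. So the density of $X_1-X_2$ is bounded below on a ball around zero. The integral of $|\beta^\top x|$ over the part of that ball where the signs differ is proportional to $1-\beta^\top\vartheta$. Since $g'\ge1/L$, we get $ED(\vartheta)\ge c_1|\vartheta-\beta|^2$ for a constant $c_1>0$.

The signs differ only if $|\beta^\top(X_1-X_2)|\le2L|\vartheta-\beta|$. Given $X_1$, this has probability at most $C|\vartheta-\beta|$. Thus $ED(\vartheta)\le C|\vartheta-\beta|$, and the first Hoeffding projection is bounded by $C(1+|\epsilon_1|)|\vartheta-\beta|$. Apply Burkholder's inequality once to the linear part and twice to the degenerate part. For every fixed $m\ge2$ this gives

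$$\|D(\vartheta)-ED(\vartheta)\|_{L^m}\le C_m\big(N^{-1/2}|\vartheta-\beta|+N^{-1}\big).$$

Now $\iota N^{1/2}$ is a positive power of $N$. Taking $m$ large, Markov's inequality and a union bound show that, with probability $1-O(1/N)$,

$$|D(\vartheta)-ED(\vartheta)|\le\tfrac13c_1\max\{|\vartheta-\beta|,\iota\}^2$$

at every point of the net. Then $D\ge2c_1\iota^2/3$ at net points farther than $\iota$ from $\beta$. At the nearest net point, $D\le C/N+c_1\iota^2/3$, which is smaller. Hence $|\hat\beta-\beta|\le\iota$. The bound on $\tilde\varphi$ follows from (7), with the same rows appended to $\hat B$.

(b) Condition on part 1. Only boundedly many integers $m$ matter. By (a) and Hoeffding's inequality, outside an exponentially unlikely event, each fraction in Step 2 divided by $2\omega$ is within $1/(8L)$ of the average of $f_k$ on its interval. If $f_k(z)\ge1/L$, every $m$ with $|z-m\omega|\le\omega$ is therefore retained, which proves (b). Conversely, $f_k\ge1/(4L)$ within $5\omega$ of $m\omega$ for each retained $m$. So the density of $\hat\beta_k^\top X$ lies between $c$ and $C$ within distance $\omega$ of $O_k$.

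(c) Let $\tau$ be $h$ or $H$, and consider the cells of length $\tau$ that meet $O_k$. By Bernstein's inequality, with probability $1-O(1/N)$, each contains at most $CN\tau$ observations, and its Gram matrix of rescaled monomials has smallest eigenvalue at least $cN\tau$. The least squares weights are then bounded by $C/(N\tau)$ and reproduce polynomials. Since $Y_{kj}=g_k(\hat\beta_k^\top X_{kj})+O(\iota)+\epsilon_{kj}$, the conditional bias is $O(\tau^\alpha+\iota)=O(\tau^\alpha)$. Taking $\tau=h$ proves (c).

(d) For $\tau=H$, the bias and the pointwise standard deviation are both $O(\Delta)$. Bernstein's inequality for the finitely many coefficients in each cell shows that $\sup_{O_k}|\bar g_k-g_k|\le C\Delta\log N$ with probability $1-O(1/N)$. Let $\mathcal E$ be the intersection of all the events above. Because $g_k\in\mathcal G$,

$$\|\hat g_k-g_k\|_*\le2\|\bar g_k-g_k\|_*+1/N.$$

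Also $0\in O_k$, by (b) and Assumption 4. The bounds on $e_N$, on its expectation and on $\hat g_k-g_k$ follow. Since $s\ge1/L$, they imply $\hat d=d$ and $|\hat s-s|\le e_N$. $\square$

Until the end of the proof of Theorem 1 we work on $\mathcal E$. Let

$$T_k=\{t:\operatorname{dist}(a_k(t),\operatorname{supp}\chi_k)\le\omega\},\qquad\tau_0=\omega/(8L),$$

and let $T_k^+$ be the $4\tau_0$-neighborhood of $T_k$. Then $a_k(T_k^+)$ lies in $O_k$, at distance at least $\omega/2$ from its complement. Since both links have slope at least $1/L$,

$$|\hat a_k(t)-a_k(t)|\le L|\hat g_k(z)-g_k(z)|\quad\text{for }z=a_k(t)\text{ and for }z=\hat a_k(t).\tag{8}$$

Consequently $\hat a_k(T_k^+)\subset O_k$, and

$$\sup_{T_k^+}|\hat a_k-a_k|\le C\bar\Delta,\qquad\int_{T_k^+}|\hat a_k-a_k|\le Ce_N.\tag{9}$$

The next lemma is a standard dyadic duality bound. Sums over $\tau$ run through $\tau_0,\tau_0/2,\tau_0/4,\dots$.

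**Lemma 3.** Let $v$ be supported in $T_k$ with $\|v\|_{C^\lambda}\le1$. Let $R$ be $C^1$ within distance $3\tau_0$ of $T_k$. With $\|\cdot\|$ denoting the supremum within distance $2\tau_0$ of $T_k$,

$$\Big|\int R'v\Big|\le C\|R\|+C\sum_\tau\tau^{\lambda-1}\|R-w_\tau*R\|.$$

*Proof.* We have the uniformly convergent telescoping series

$$v=w_{\tau_0}*w_{\tau_0}*v+\sum_\tau(w_{\tau/2}-w_\tau)*v_\tau,\qquad v_\tau=(w_{\tau/2}+w_\tau)*v,$$

and $|v_\tau'|\le C\tau^{\lambda-1}$. Integrate by parts. The first term contributes at most $C\|R\|$. The term with index $\tau$ contributes $-\int\{(w_{\tau/2}-w_\tau)*R\}\,v_\tau'$. $\square$

**Lemma 4.** On $T_k$ write $q_k=\bar q_k+\xi_k$, where $\bar q_k=E_{\mathcal A}q_k$.

(a) The function $\bar q_k$ is bounded and $\eta$-Hölder on $T_k$, with constants at most $C$. If $v$ is supported in $T_k$, $\|v\|_{C^\lambda}\le1$ and $|\sigma|\le e_N$, then

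$$\Big|\int\{\bar q_k(t)-a_k'(t-\sigma)\}v(t)\,dt\Big|\le C\rho^+(1+e_N/\Delta).$$

(b) If $\alpha\ge2$, then $\xi_k=0$. Otherwise the $\xi_k$ are independent given $\mathcal A$. For $t\in T_k$ and $\mathcal A$-measurable $v$ supported in $T_k$,

$$E_{\mathcal A}\xi_k(t)^2\le\frac C{Nh^3},\qquad E_{\mathcal A}\Big|\int v\xi_k\Big|\le Ch^\eta\min\{\|v\|_\infty,\ h^\lambda\|v\|_{C^\lambda}\}.$$

For $l\ne d$ and $\mathcal A$-measurable $v$ supported in $T_l\cap(T_d-\hat s)$,

$$E_{\mathcal A}\Big|\int v(t)\,\xi_d(t+\hat s)\,\xi_l(t)\,dt\Big|\le CN^{-1}h^{-5/2}\|v\|_\infty.$$

*Proof.* (a) Drop the subscript $k$. Suppose first that $\alpha\ge2$. Then $\bar q=\hat a'$ and $a'$ are Lipschitz, so the shift by $\sigma$ costs at most $Ce_N$. Put $v_0=w_{e_N}*v$, so that $|v-v_0|\le e_N^\lambda$ and $|v_0'|\le Ce_N^{\lambda-1}$. Integration by parts and (9) give

$$\Big|\int(\hat a'-a')v\Big|\le Ce_N^\lambda+\Big|\int(\hat a-a)v_0'\Big|\le Ce_N^\lambda\le C\Delta^\lambda(1+e_N/\Delta).$$

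Here $\lambda=\gamma_1$, so (6) applies.

Now suppose that $\alpha<2$, so that $\alpha=1+\eta$ and $\lambda<1$. Put

$$D=\hat a-a,\qquad J=\int_0^1g'(a+xD)\,dx,\qquad Q=1-\hat a'J.$$

Since $t-g(\hat a(t))=-D(t)J(t)$, Lemma 2(c) gives

$$E_{\mathcal A}A=a+DQ+R_0,\qquad|R_0|\le Ch^\alpha,\qquad\text{on }T^+.$$

Let $\bar H=\bar\Delta^{1/\alpha}$. We have $|D|\le C\bar\Delta$ and $\|D'\|_{C^\eta}\le C$. A difference quotient with step $\bar H$ therefore gives $|D'|\le C\bar H^\eta$. The identity $Q=-D'J+a'\{g'(a)-J\}$ then shows that $|Q|\le C\bar H^\eta$. Also $\|Q\|_{C^\eta}\le C$.

For $|t-t'|=\tau\le\bar H$, the increment of $DQ$ is thus at most $C(\bar H^{2\eta}\tau+\bar\Delta\tau^\eta)\le C\bar\Delta\tau^\eta$. Together with the supremum bound, this gives

$$|DQ|\le C\bar\Delta\bar H^\eta,\qquad|(DQ)(t)-(DQ)(t')|\le C\bar\Delta\min(|t-t'|,\bar H)^\eta\tag{10}$$

within distance $7\tau_0/2$ of $T$.

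Since $\bar\Delta\le h$, the first and second derivatives of $w_h*(DQ+R_0)$ are $O(h^\eta)$ and $O(h^{\eta-1})$. Hence $\bar q=(w_h*E_{\mathcal A}A)'$ has bounded $C^\eta$ norm within distance $3\tau_0$ of $T$.

Apply Lemma 3 to $R(t)=(w_h*E_{\mathcal A}A)(t)-a(t-\sigma)$. Because $R'$ is $\eta$-Hölder and $w$ is symmetric, $\|R-w_\tau*R\|\le C\tau^\alpha$. We use this for $\tau\le h$. For $\tau>h$, write

$$R=(w_h*a-a)+w_h*R_0+w_h*(DQ)+\{a-a(\cdot-\sigma)\}.$$

The first two terms are $O(h^\alpha)$, the third satisfies (10), and the last has $C^\eta$ norm at most $Ce_N$. So

$$\|R-w_\tau*R\|\le C\{h^\alpha+\bar\Delta\min(\tau,\bar H)^\eta+e_N\tau^\eta\},$$

and $\|R\|$ obeys the same bound with $\tau=\tau_0$. It follows that

$$\Big|\int R'v\Big|\le C\Big\{h^{\lambda+\eta}+\Sigma_1+\frac{e_N}\Delta\Sigma_2\Big\},$$

where

$$\Sigma_1=\bar\Delta\sum_{\tau>h}\tau^{\lambda-1}\min(\tau,\bar H)^\eta,\qquad\Sigma_2=\Delta\sum_{\tau>h}\tau^{\lambda+\eta-1}.$$

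There are three cases.

- If $\lambda+\eta<1$, both sums are at most $C\bar\Delta h^{\lambda+\eta-1}\le Ch^{\lambda+\eta}$.
- If $\lambda+\eta>1$, then $\Sigma_1\le C\bar\Delta\bar H^{\lambda+\eta-1}\le C\Delta$ and $\Sigma_2\le C\Delta$.
- If $\lambda+\eta=1$, both are at most $C\Delta\log^3N$. Here either $\gamma<1$ or $\alpha=3/2$, so $\rho^+/\Delta$ exceeds a positive power of $N$.

In each case (6) completes the proof of (a).

(b) By Lemma 2(c) and a change of variables, on $T_k$ we have

$$\xi_k(t)=\sum_j\epsilon_{kj}\zeta_{kj}(t),\qquad\zeta_{kj}(t)=-\int w_h'(t-\hat g_k(z))\,c_j(z)\,dz.$$

The sum is over part 3 observations in cells that meet $O_k$, and each integral is over the cell of observation $j$. Each $\zeta_{kj}$ has integral zero, is bounded by $C/(Nh^2)$, and is supported in an interval of length $Ch$. Any interval of length $h$ meets at most $CNh$ of these supports. This gives the bound on $E_{\mathcal A}\xi_k(t)^2$.

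Next, $|\int v\zeta_{kj}|\le C(Nh)^{-1}\min\{\|v\|_\infty,h^\lambda\|v\|_{C^\lambda}\}$. Sum the squares and use $N^{-1/2}h^{-1}\le h^\eta$, from (5), to get the second bound.

The last integral is a bilinear form in the independent errors of two different arms. It has at most $CN^2h$ nonzero coefficients, each at most $CN^{-2}h^{-3}\|v\|_\infty$. Its conditional second moment is therefore at most $CN^{-2}h^{-5}\|v\|_\infty^2$. $\square$

**Lemma 5.** Fix $k$ and $y\le\infty$. The mean of $\hat G_k(y)$ given parts 1–3 is

$$\sum_{l\ne d}\int\hat\Phi_l(t)\,q_d(t+\hat s)\,q_l(t)\,dt,\tag{11}$$

where the $\hat\Phi_l$ are $\mathcal A$-measurable. Both $\hat\Phi_l$ and $\Phi_l$ are supported in $T_l\cap(T_d-\hat s)$, and

$$\|\hat\Phi_l-\Phi_l\|_1\le C(b^\gamma+e_N^{\gamma_1}),\qquad\|\hat\Phi_l-\Phi_l\|_\infty\le C(b^\gamma+\bar\Delta^{\gamma_1}).$$

*Proof.* Let $m(v)=P(\tilde Y_k\le y\mid\hat BX_k=v,\mathcal A)$ for an observation in part 4. Split according to the arm $l$ that attains $M$, and substitute $t=\hat g_l(v_l)$. This gives (11) with

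$$\hat\Phi_l(t)=\int\Lambda_b\big(v_d-\hat a_d(t+\hat s)\big)\,\chi(v)\,m(v)\,\tilde\varphi(v)\prod_{j\ne d,l}I[\hat g_j(v_j)<t]\ \prod_{j\ne l}dv_j,\qquad v_l=\hat a_l(t).$$

By Assumption 4 and Lemma 2(b), $\Phi_l$ is unchanged when $\varphi$ is replaced by $\chi\varphi$. The statement about supports now follows from (8), since $b$, $\bar\Delta$ and $|\hat s-s|$ tend to zero. For the same reason, every expression below vanishes unless $t\in T_l$ and $t+s\in T_d$. We pass from $\hat\Phi_l$ to $\Phi_l$ in four steps.

First, put $t_d=t+s$, $t_l=t$, and $t_j=g_j(v_j)$ for $j\ne d,l$. By the definition of $\tilde Y_k$ and the Lipschitz property of $F_\epsilon$,

$$|m(v)-F_\epsilon(y-t_k)|\le Ce_N+C|\hat g_k(v_k)-g_k(v_k)|.$$

Replacing $m$ by $F_\epsilon(y-t_k)$ and $\tilde\varphi$ by $\varphi$ therefore costs $C\bar\Delta^{\gamma_1}$ uniformly. It costs $Ce_N^{\gamma_1}$ in $L^1(dt)$, by Fubini's theorem and the bounds on the slopes of $\hat a_d$ and $\hat a_l$.

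Second, replace $\hat g_j$ by $g_j$ in the indicators. The absolute difference of the two indicators has $t$-integral $|\hat g_j(v_j)-g_j(v_j)|$. For fixed $t$ and $v_j\in O_j$, it vanishes outside a set of $v_j$ of length $C\bar\Delta$. The costs are $Ce_N$ in $L^1$ and $C\bar\Delta$ uniformly.

Third, apart from the kernel, the integrand now depends on $v_d$ only through $\chi\varphi$, which has bounded $C^\gamma$ norm. Integrating against $\Lambda_b$ sets $v_d=\hat a_d(t+\hat s)$, with error $Cb^\gamma$.

Fourth, replace $\hat a_d(t+\hat s)$ and $\hat a_l(t)$ by $a_d(t+s)$ and $a_l(t)$. The error is at most

$$C\big\{e_N+|(\hat a_d-a_d)(t+s)|+|(\hat a_l-a_l)(t)|\big\}^{\gamma_1}.$$

By (9) and Jensen's inequality, this is $O(\bar\Delta^{\gamma_1})$ uniformly and $O(e_N^{\gamma_1})$ in $L^1$. The resulting function is $\Phi_l$. $\square$

**Proof of Theorem 1.** Fix $k$ and $y\le\infty$. Given parts 1–3, the variance of $\hat G_k(y)$ is at most

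$$\frac CN\int W^2f\le\frac C{Nb}\sum_{l\ne d}\int_{T_l\cap(T_d-\hat s)}q_d(t+\hat s)^2q_l(t)^2\,dt.$$

By Lemma 4, (5) and (6), the expectation of this given $\mathcal A$ is at most

$$\frac C{Nb}\Big(1+\frac1{N^2h^6}\Big)\le C\Big(\frac1{Nb}+\frac1{N^2h^5}\Big)\le C(\rho^+)^2.$$

It remains to compare (11) with (3). Insert $q=\bar q+\xi$ in (11). Terms containing $\xi$ occur only when $\alpha<2$.

The term with two factors $\xi$ has conditional mean absolute value at most $CN^{-1}h^{-5/2}$. In each term with one factor $\xi$, write $\hat\Phi_l=\Phi_l+(\hat\Phi_l-\Phi_l)$. Apply the Hölder bound of Lemma 4(b) to the first part and the supremum bound to the second. The result is at most

$$Ch^{\lambda+\eta}+Ch^\eta(b^\gamma+\bar\Delta^{\gamma_1})\le C\rho^+,$$

because $h^\eta\log^2N\to0$.

In the term with no factor $\xi$, replacing $\hat\Phi_l$ by $\Phi_l$ costs $C(b^\gamma+e_N^{\gamma_1})$. What then remains of the difference from the $l$th term of (3) is

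$$\int\Phi_l(t)\bar q_l(t)\{\bar q_d(t+\hat s)-a_d'(t+s)\}\,dt+\int\Phi_l(t)a_d'(t+s)\{\bar q_l(t)-a_l'(t)\}\,dt.$$

The functions multiplying the braces have bounded $C^\lambda$ norms. Lemma 4(a), with $\sigma=\hat s-s$ and with $\sigma=0$, bounds both integrals by $C\rho^+(1+e_N/\Delta)$. Since $E(e_NI_{\mathcal E})\le C\Delta$, we have proved

$$\sup_{y\le\infty}E\big(|\hat G_k(y)-G_k(y)|\,I_{\mathcal E}\big)\le C\rho^+.\tag{12}$$

Because $G_k(\infty)\ge1/L$, the ratio in Step 5 differs from $F_k(y)$ by at most

$$L|\hat G_k(y)-G_k(y)|+L|\hat G_k(\infty)-G_k(\infty)|.$$

Also $F_k\in\mathcal F$, because $|g_k(\beta_k^\top X)|\le L+L^2$. The projection in Step 5 therefore at most doubles the error, apart from $1/N$. So (12) gives $E(\|\hat F_k-F_k\|_\circ I_{\mathcal E})\le C\rho^+$.

Finally, replace the distribution functions in (2) by their estimates one at a time, integrating by parts when replacing $F_i$. All the densities involved are at most $C\exp(-|y|/L)$, so

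$$\max_i|\hat p_i-p_i(u_0)|\le C\sum_k\|\hat F_k-F_k\|_\circ .$$

On $\mathcal E^c$ the loss is at most one, which contributes $C/N$. $\square$

The lower bound uses the following form of the moment matching argument of Lepski et al. (1999) and Cai and Low (2011).

**Lemma 6.** Take two laws for $\theta\in[-1,1]$ that have mean zero and equal moments of all orders below $\nu$. Let $v$ be a vector with $|v|\le1$. Let $P_0$ and $P_1$ be the corresponding laws of $\theta v+Z$, where $Z$ is an independent standard normal vector. Then $\chi^2(P_1,P_0)\le C|v|^{2\nu}/\nu!$.

*Proof.* The likelihood ratios with respect to the law of $Z$ are $\mathcal L_i(z)=E_i\exp(\theta v^\top z-\theta^2|v|^2/2)$. Jensen's inequality gives $\mathcal L_0\ge\exp(-1/2)$. Expanding $\exp(\theta\theta'|v|^2)$ gives

$$E\{\mathcal L_1(Z)-\mathcal L_0(Z)\}^2=\sum_{j\ge\nu}\frac{|v|^{2j}}{j!}(E_1\theta^j-E_0\theta^j)^2\le\frac{C|v|^{2\nu}}{\nu!}.\qquad\square$$

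**Proof of Theorem 2.** Suppose that the values of $p_1(u_0)$ under one prior on $\mathcal P$ are at distance at least $\varepsilon$ from its values under another. Suppose also that the two mixture laws of the data are within $1/2$ in total variation. The usual reduction to testing then bounds the minimax risk below by $\varepsilon/8$. We give one such pair for each of the five terms.

*The base model.* Let the $\beta_k$ be the first $K$ coordinate vectors, and let the errors be standard normal. Let $\psi$ be a smooth density that is positive exactly on $(-1,1)$ and constant on $[-1/2,1/2]$. Let $V\in\mathbb R^r$ have independent coordinates with density $\psi$. Let $X$ equal

$$V+V_2\beta_1,\qquad2V+5\beta_1,\qquad2V+5\beta_2$$

with probabilities $1/2$, $1/4$ and $1/4$. Take $g_1(z)=z+1$, $g_2(z)=z$, and $g_k(z)=z-A_0$ for $k\ge3$, where $A_0\ge20$. Then $u_0=(1,1)$, and arms $3,\dots,K$ always have smaller means than arms 1 and 2.

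The last two mixture components make every $f_k$ positive on $(-2,2)$, and they live on $|x_1-x_2|\ge1$. Our alternatives change $g_1$ and $g_2$ by $o(1)$ uniformly, and multiply $f$ by a factor $m(x_1,x_2)=1+o(1)$. Within the support of $f$, the level set $\{U=u_0\}$ then lies in $|x_1-x_2|=o(1)$ and meets only the first component. So Assumption 4 holds for large $L$. The Hölder norms of all the perturbations below are bounded, by scaling. Hence all the models belong to $\mathcal P$ when $L\ge L_0$.

On the level set, the mean response in arm 2 has density proportional to

$$\varrho(t)=\psi(a_2(t))\,m\big(a_1(t+s),a_2(t)\big)\,a_1'(t+s)\,a_2'(t).$$

The mean in arm 1 exceeds it by $s$, and the conditional laws in the other arms do not change. Let $Y^*$ be the largest of independent responses from those other laws, with $Y^*=-\infty$ if $K=2$. Put $\Psi(t,t')=P\{t+\epsilon_1>\max(t'+\epsilon_2,Y^*)\}$. Then

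$$p_1(u_0)=\Pi(s,\varrho):=\frac{\iint\Psi(t+s,t')\varrho(t)\varrho(t')\,dt\,dt'}{(\int\varrho)^2}.$$

In the base model $\varrho=\psi$, and the conditional law of $Y_1-Y_2$ is symmetric about 1 with a positive density. We can therefore fix $A_0$ so large that $p^0=\Pi(1,\psi)>1/2$. Define

$$\Theta(t)=\int\{\Psi(t+1,t')+\Psi(t'+1,t)\}\psi(t')\,dt'-2p^0.$$

This function is real analytic, being a Gaussian convolution of a bounded function. It tends to $1-2p^0\ne0$ as $t\to\infty$. Hence there is a nondegenerate closed interval $\mathcal I\subset(0,1/2)$ on which $\Theta$ has constant sign and $|\Theta|\ge c$.

Suppose that $\varrho$ is proportional to $\psi\cdot(1+R'+Q)$, where $R$ and $Q$ are supported in $(-1/2,1/2)$ and are uniformly $o(1)$. Expand the numerator and denominator of $\Pi$, and integrate by parts wherever $R'$ occurs. Since $\Psi$ is smooth,

$$\Pi(1,\varrho)=p^0+\psi(0)\int\Theta Q+O\big(\|R\|_1+\|Q\|_\infty^2\big).\tag{13}$$

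Fix a smooth function $0\le\phi\le1$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Below, $c_0>0$ is a sufficiently small constant.

*Case 1: the term $N^{-\alpha/(2\alpha+1)}$.* Add $c_0\Delta\phi(z/H)$ to $g_1$. The Kullback–Leibler divergence from the base model is at most $Cc_0^2NH\Delta^2=Cc_0^2$. Now $s=1+c_0\Delta$ and $\varrho=\psi\cdot(1+R')$, where $R(t)=a_1(t+s)-t-c_0\Delta$ has $\|R\|_1=O(\Delta H)$. So $\Pi(1,\varrho)=p^0+o(\Delta)$. The first partial derivative of $\Psi$ is continuous and positive, so $\Pi(s,\varrho)-\Pi(1,\varrho)\ge cc_0\Delta$. The separation is of order $\Delta$.

*Case 2: the term $N^{-\gamma/(2\gamma+1)}$.* Put $b_0=N^{-1/(2\gamma+1)}$ and

$$m(x_1,x_2)=1+c_0b_0^\gamma\,\phi_1\big((x_1-x_2)/b_0\big)\,\phi_2(x_2).$$

Here $\phi_1$ is smooth with compact support, $\phi_1(0)=1$ and $\int\phi_1=0$. The function $\phi_2\ge0$ is smooth, nonzero and supported in $\mathcal I$. Then $mf$ is a density, and the divergence from the base model is at most $Cc_0^2Nb_0^{2\gamma+1}=Cc_0^2$. In (13) we have $R=0$ and $Q=c_0b_0^\gamma\phi_2$. The separation is of order $b_0^\gamma$.

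*A bound for the remaining cases.* Place $\lfloor|\mathcal I|/\tau\rfloor$ disjoint cells of length $\tau$ in $\mathcal I$, with centers $z_j$. For iid coefficients $\theta_j$ put

$$\Omega_\tau(z)=c_0\tau^\alpha\sum_j\theta_j\,\phi\big((z-z_j)/\tau\big).$$

We shall add $\Omega_\tau$ to one or both of the first two links. This leaves $s=1$.

The covariate law will be the same under the two priors. With probability tending to one, each cell contains at most $CN\tau$ index values from arms 1 and 2. Given the covariates, each response depends on at most one $\theta_j$, so the cells are independent. By Lemma 6 and the product rule for $\chi^2$, the conditional mixtures satisfy

$$\chi^2\le\exp\big\{C\tau^{-1}(Cc_0^2N\tau^{2\alpha+1})^\nu/\nu!\big\}-1,\tag{14}$$

provided $\tau\le H$ and the two laws of $\theta_j$ are as in that lemma.

*Case 3: the term $N^{-4(\alpha-1)/(4\alpha+1)}$.* We may assume $\alpha<2$, since otherwise Case 1 dominates. Take $\tau=N^{-2/(4\alpha+1)}$, and add $\Omega_\tau$ to both $g_1$ and $g_2$. Compare $\theta_j=0$ with symmetric random signs. For $\nu=2$, the right side of (14) is $\exp(Cc_0^4)-1$.

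Here $a_1(t+1)=a_2(t)$, and $a_2$ maps $\mathcal I$ onto itself. So $\varrho=\psi\cdot(a_2')^2$, and (13) applies with $R=2\{a_2(t)-t\}$ and $Q=(a_2'-1)^2\ge0$. For every choice of signs,

$$\int Q=\int\frac{(\Omega_\tau')^2}{1+\Omega_\tau'}\ge cc_0^2\tau^{2\alpha-2}.$$

The remainder in (13) is $O(\tau^\alpha+\tau^{4\alpha-4})=o(\tau^{2\alpha-2})$. The separation is of order $\tau^{2\alpha-2}$, as required.

*Priors for Cases 4 and 5.* If $\kappa\ge1$, the last term of the theorem is at most $\Delta$ and we are done. Otherwise, let $\nu$ be the least multiple of 4 above $\log N$, and put $\ell=2c_0\Delta/\nu$.

Let $\theta_j=2J_j/\nu-1$, where $J_j$ is binomial$(\nu,1/2)$ conditioned to be even under the first prior and odd under the second. We have $\sum_i(-1)^i\binom\nu i i^n=0$ for $0\le n<\nu$. So the two laws have equal moments below order $\nu$, and both have mean zero. With $\tau=H$, the right side of (14) tends to zero, because $\nu!$ grows faster than any power of $N$.

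On the middle half of the $j$th cell, $\Omega_H$ equals the constant $\sigma_j=(J_j-\nu/2)\ell$. This is an even multiple of $\ell$ under the first prior and an odd multiple under the second. Also $|\sigma_j|\le\Delta=o(H)$. Put

$$\zeta(t)=\sum_j\phi\big(4(t-z_j)/H\big),$$

which is supported in the middle quarters of the cells. Below, the upper sign refers to the first prior.

*Case 4: $\kappa=\gamma<1$.* Add $\Omega_H$ to $g_1$. Under both priors, take $m$ proportional to

$$1+\ell^\gamma\zeta(x_2)\cos\{\pi(x_1-x_2)/\ell\}.$$

Let $R(t)=a_1(t+1)-t$, so that $|R|\le\Delta$. Near the support of $\zeta$ in the $j$th cell, $R=-\sigma_j$ and $R'=0$. Hence $\varrho$ is proportional to $\psi\cdot(1+R'\pm\ell^\gamma\zeta)$. Since $\int\zeta\ge c$ and $\Delta=o(\ell^\gamma)$, (13) gives a separation of order $\ell^\gamma$.

*Case 5: $\kappa=2\alpha-2<1$.* Take $m=1$, and define the links by

$$a_2(t)=t+\ell^\alpha\zeta(t)\sin(\pi t/\ell),\qquad g_1=1+g_2+\Omega_H.$$

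Put $R_1(t)=a_1(t+1)-t$ and $R_2(t)=a_2(t)-t$. Both are $O(\Delta)$, and

$$\varrho=\psi\cdot(1+R_1'+R_2'+R_1'R_2').$$

The derivative $R_2'$ vanishes off the support of $\zeta$, and uniformly

$$R_2'(t)=\pi\ell^{\alpha-1}\zeta(t)\cos(\pi t/\ell)+o(\ell^{\alpha-1}).$$

Near the support of $\zeta$ in the $j$th cell, $a_1(t+1)=a_2(t-\sigma_j)$, so $R_1'(t)=R_2'(t-\sigma_j)$. Since $|\zeta'|\le C/H$, it follows that, uniformly,

$$Q:=R_1'R_2'=\pm\pi^2\ell^{2\alpha-2}\zeta(t)^2\cos^2(\pi t/\ell)+o(\ell^{2\alpha-2}).$$

We have $\int\zeta^2\cos^2(\pi t/\ell)\,dt\ge c$ because $\ell=o(H)$, and $\Delta=o(\ell^{2\alpha-2})$. So (13) gives a separation of order $\ell^{2\alpha-2}$.

Since $\ell$ is of order $\Delta/\log N$, Cases 4 and 5 give the term $(\Delta/\log N)^\kappa$. The largest of the bounds obtained is at least a constant multiple of their sum, which proves the theorem. $\square$
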